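# How Much Influence Survives k Edge Deletions: Tight Worst-Case Bounds for Linear Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing edges is a standard way to contain a harmful cascade. The greedy CuttingEdge algorithm of Khalil, Dilkina and Song removes nearly as much influence as the best choice of $k$ edges, but this does not say how much influence is left. We determine the worst case of that amount under the linear threshold model. Over networks with $n$ nodes and at most $m$ edges, where $n\le m\le n^2$ and $1\le k\le m$, the largest susceptibility that can survive the best $k$ deletions is

$$\Theta\Big(n\cdot\min\Big\{\frac mk,\ \frac n{\sqrt k}+\sqrt n\Big\}\Big).$$

Explicit networks give the lower bound, which applies to every algorithm, and CuttingEdge attains the upper bound. For dense networks the curve has a plateau: $n$ deletions always reach susceptibility $O(n^{3/2})$, and $n^{3/2}$ deletions may do no better. The main tool is a birthday bound that needs neither reversibility nor mixing. It implies that every $n$-state Markov chain with transition probabilities at most $1/d$ repeats a state within $O(n/d+\sqrt n)$ steps in expectation.

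## 1 Introduction

Rumors, infections and malicious software travel along the links of a network, and an operator can often afford to close only a few of those links. Khalil, Dilkina and Song [9, 10] studied this situation under the *linear threshold* model. They measure a network by its *susceptibility*, the total over all nodes of the expected size of a cascade started there. They prove that susceptibility is supermodular in the set of deleted edges. Their greedy algorithm, CuttingEdge, therefore obtains at least a $1-1/e$ fraction of the best possible *decrease*.

Such a guarantee compares one choice of edges with another. It cannot tell the operator whether the budget is adequate, since even the best choice may leave the network highly susceptible. This leads to our question: how low a susceptibility can a budget of $k$ edges *guarantee*, and could any method guarantee less than CuttingEdge does?

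Formally, let $F(n,m,k)$ be the maximum, over linear threshold networks with $n$ nodes and at most $m$ edges, of the smallest susceptibility reachable by deleting at most $k$ edges. Throughout, $2\le n\le m\le n^2$ and $1\le k\le m$. We prove that $F(n,m,k)$ is within an absolute constant factor of $n\varphi$, where

$$\varphi=\varphi(n,m,k)=\min\Big\{\frac mk,\ \frac n{\sqrt k}+\sqrt n\Big\}.$$

When the number of edges is unrestricted, this gives three regimes.

| Budget | Worst-case remaining susceptibility |
|---|---|
| $1\le k\le n$ | $\Theta(n^2/\sqrt k)$ |
| $n\le k\le n^{3/2}$ | $\Theta(n^{3/2})$ |
| $n^{3/2}\le k\le n^2$ | $\Theta(n^3/k)$ |

The plateau in the middle is caused by cycles: for acyclic networks the same formula holds without the term $\sqrt n$.

We also show that CuttingEdge leaves susceptibility $O(n\varphi)$ on every network. Its worst-case guarantee in terms of $n$, $m$ and $k$ thus cannot be improved by more than a constant factor, even with unlimited computation. This concerns the worst network of each size, and is not an approximation ratio on individual instances. The same guarantee is met in expectation by sampling edges, either uniformly or in proportion to weight, according to the regime. Node deletion behaves differently and is treated in the Appendix.

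The difficult part is to prove that no network is more resistant than our examples. Susceptibility is a sum of expected self-intersection times of a Markov chain, and that chain is arbitrary. We prove that a chain can avoid itself for much longer than $\sqrt n$ steps only by using transitions of large probability. Such transitions are few, so a small budget can intercept them.

**Related Work:** Link blocking was studied by Kimura et al. [12]. Xie et al. [16] prove NP-hardness of node and edge blocking and give faster greedy algorithms. Like [9, 10], these works concern optimization on a given instance. We know of no earlier bounds on $F$ beyond the elementary $O(nm/k)$ that follows from uniform sampling. The extremal question is close in spirit to depth reduction in acyclic graphs [5, 15], where one deletes edges to destroy all long paths. Here paths are weighted by their probability and cycles are allowed.

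The closest work on the probabilistic side concerns birthday bounds. Kim, Montenegro, Peres and Tetali [11] bound the self-intersection time of a chain with uniform stationary distribution in terms of its mixing behavior. They also report a theorem of Nazarov and Peres for *reversible* chains: the expected time is $O(\sqrt n+\log R)$, where $R$ is the largest ratio between stationary probabilities. Bencs et al. [1] and Dozier [4] treat non-backtracking walks on undirected graphs. These results do not cover the arbitrary directed chains that arise here. For digraphs of minimum out-degree $d$, Chvátal and Szemerédi [3] proved that a cycle of length $O(n/d)$ exists, as the Caccetta–Häggkvist conjecture predicts. Our Corollary 7 shows that when $d\le\sqrt n$, a simple random walk from any vertex closes a cycle within that order of time. One step of our proof is the classical loop-erasure decomposition [13], and one of our examples is the generalized de Bruijn digraph [7].

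## 2 Cascades and Walks

A *network* $G=(V,E,w)$ is a digraph on $n$ nodes without loops or parallel edges. Opposite edges are allowed. Edges have positive weights, non-edges have weight $0$, and $\sum_u w(u,v)\le1$ for every $v$. In the linear threshold model, each node draws an independent uniform threshold in $[0,1]$. It becomes active once the weight of its edges from active nodes reaches that threshold.

Let $\sigma(a,G)$ be the expected final number of active nodes, including $a$, when only $a$ is active initially. The susceptibility is $\sigma(G)=\sum_a\sigma(a,G)$, so $n\le\sigma(G)\le n^2$. Deleting $S\subseteq E$ and keeping all other weights gives the network $G_S$.

Kempe, Kleinberg and Tardos [8] gave an equivalent description. Each node $v$ independently keeps at most one incoming *live* edge, keeping $(u,v)$ with probability $w(u,v)$. The final active set is distributed as the set of nodes reachable from the source along live edges.

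We will follow live edges backwards. A substochastic matrix $Q$ on $V$ defines a Markov chain $X_0,X_1,\dots$, in which the missing mass of each row leads to an absorbing state $\dagger$. Its *self-intersection time* is

$$\tau=\min\{t\ge1: X_t\in\{\dagger,X_0,\dots,X_{t-1}\}\}.$$

We write $\mathbb E_x^Q$ for expectation when $X_0=x$, and omit indices that are clear. A *path* always has distinct nodes, and may consist of a single node. The weight of a path or walk is the product of the weights of its steps. Thus $\Pr_x[\tau>t]$ is the total $Q$-weight of the $t$-step paths starting at $x$.

The first equality below is well known [2, 6].

**Proposition 1** *Let $P(v,u)=w(u,v)$. Then*

$$\sigma(G)=\sum_{\gamma\text{ a path of }G}w(\gamma)=\sum_{x\in V}\mathbb E^P_x[\tau].$$

**Proof** The edges of a path have distinct heads, so $\gamma$ is live with probability $w(\gamma)$. Each node has at most one live incoming edge, so there is at most one live path from $a$ to $x$. This gives the first equality. The second follows by reversing paths and using $\mathbb E[\tau]=\sum_{t\ge0}\Pr[\tau>t]$. ■

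Finally, for a substochastic $Q$ define

$$c_Q(v)=\sum_{u\in V}Q(v,u)^2,\qquad \ell(Q)=\max_x\mathbb E^Q_x[\tau],\qquad A(Q)=\max_x\mathbb E^Q_x\sum_{t<\tau}c_Q(X_t).$$

The quantity $A(Q)$ measures how many predictable steps the chain takes before $\tau$. Writing it as a sum over paths shows that it is nondecreasing in every entry of $Q$. We call $Q$ *acyclic* if its positive entries form a digraph with no cycle or loop.

## 3 Deleting edges

We first bound $\ell(Q)$ in terms of $A(Q)$, and then show that a random deletion makes $A$ small.

The idea is to compare two independent candidates $u,z$ for the next state. If moving to one of them makes the other much harder to reach, a potential built from hitting probabilities decreases. If each remains easy to reach from the other, the next state has a substantial return probability. We will show that neither can happen too often.

We begin with a single step. Consider a substochastic chain on a finite set $W$, and a measure $\mu$ on $W$ with $\mu(W)\le1$ and support $U$. Define:

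- $g(u,z)$, the probability that the chain started at $u$ ever visits $z$, with $g(z,z)=1$;
- $r(u)$, the probability that the chain started at $u$ returns to $u$ at a positive time;
- $h(z)=\sum_u\mu(u)g(u,z)$, which satisfies $h(z)\ge\mu(z)$;
- $D_z=\{z\}\cup\{u:g(u,z)<h(z)/4\}$ and $b(z)=\mu(D_z)$.

**Proposition 2** *With this notation,*

$$\mu(W)^2\le2\sum_{z\in U}\mu(z)b(z)+\sqrt8\sum_{u\in U}\mu(u)\Big(\frac{r(u)}{h(u)}\Big)^{1/4}.$$

**Proof** For $u\in U$, let $B_u=\{z\in U: u\notin D_z,\ z\notin D_u\}$. Every pair $(u,z)\in U^2$ satisfies $u\in D_z$, $z\in D_u$ or $z\in B_u$. Hence

$$\mu(W)^2\le2\sum_{z\in U}\mu(z)b(z)+\sum_{u\in U}\mu(u)\mu(B_u),$$

and it remains to bound $\mu(B_u)$.

Put $K(y)=\sum_{z\in U}g(y,z)\mu(z)/h(z)$. By the definition of $h$, we have $\sum_y\mu(y)K(y)=\mu(U)\le1$. Fix $M>0$ and let $B=\{z\in B_u:K(z)\le M\}$. Markov's inequality gives $\mu(B_u)\le\mu(B)+1/M$.

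Let $p$ be the probability that the chain started at $u$ visits $B$. Every $z\in B$ has $g(u,z)\ge h(z)/4$. The strong Markov property at the first visit to $B$ therefore gives

$$\mu(B)\le4\sum_{z\in B}g(u,z)\frac{\mu(z)}{h(z)}\le4\sum_{y\in B}\Pr\nolimits_u[B\text{ is first visited at }y]\,K(y)\le4pM.$$

Also $u\notin B$, and every $z\in B$ has $g(z,u)\ge h(u)/4$. Visiting $B$ and then $u$ is a return to $u$, so $r(u)\ge p\,h(u)/4$. Combining these bounds,

$$\mu(B_u)\le\frac1M+16M\,\frac{r(u)}{h(u)}.$$

The infimum over $M$ is $8\sqrt{r(u)/h(u)}$. Since $\mu(B_u)\le1$, we conclude that $\mu(B_u)\le\sqrt{\mu(B_u)}\le\sqrt8\,(r(u)/h(u))^{1/4}$. ■

For the next three propositions, fix $T\ge1$, a start $x$, and a substochastic $Q$ whose row sums are at most $1-1/T$. The total weight of all finite walks from $x$ is then at most $\sum_t(1-1/T)^t=T$.

At each time $t<\tau$, apply the definitions above to the restriction of $Q$ to the unvisited set $W_t=V\setminus\{X_0,\dots,X_t\}$, with the measure $\mu_t(u)=Q(X_t,u)$ on $W_t$. This defines $U_t,g_t,r_t,h_t,b_t$, all determined by the history $\mathcal F_t$ up to time $t$. Set $h_t(z)=0$ if $t\ge\tau$ or $z\notin W_t$.

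**Proposition 3** *We have*

$$\mathbb E\sum_{t<\tau}\sum_{z\in U_t}b_t(z)\sqrt{\mu_t(z)}\le8\sqrt{nT},\qquad \mathbb E\sum_{1\le t<\tau}\frac1{\sqrt{h_{t-1}(X_t)}}\le2\sqrt{nT}.$$

**Proof** Condition on $\mathcal F_t$ with $t<\tau$, and fix $z\in W_t$. Write $h=h_t(z)$ and $Y=h_{t+1}(z)$. If $X_{t+1}=u\in W_t\setminus\{z\}$, then

$$Y=\sum_{y\in W_{t+1}}Q(u,y)g_{t+1}(y,z)\le\sum_{y\in W_t}Q(u,y)g_t(y,z)=g_t(u,z).$$

In every other case, including $X_{t+1}=z$, we have $Y=0$. It follows that

$$\mathbb E[Y\mid\mathcal F_t]\le h-\mu_t(z),\qquad\Pr[Y\le h/4\mid\mathcal F_t]\ge b_t(z).$$

If $h=0$, then $Y=0$ almost surely. If $h>0$, take conditional expectations in the identity

$$\sqrt h-\sqrt Y=\frac{h-Y}{2\sqrt h}+\frac{(\sqrt h-\sqrt Y)^2}{2\sqrt h}$$

and use $h\ge\mu_t(z)$ to obtain

$$\mathbb E[\sqrt h-\sqrt Y\mid\mathcal F_t]\ge\frac{\mu_t(z)}{2\sqrt{h_t(z)}}+\frac{b_t(z)\sqrt{\mu_t(z)}}8.\tag{1}$$

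Now $h_0(z)$ is at most the probability that the chain visits $z$, so $\sum_zh_0(z)\le T$. By Cauchy–Schwarz, the nonnegative potential $\sum_z\sqrt{h_t(z)}$ starts at no more than $\sqrt{nT}$. Hence the right side of Eq. 1, summed over $t<\tau$ and $z\in U_t$, has expectation at most $\sqrt{nT}$.

This proves the first claim. It also proves the second, because $\mu_t(z)$ is the conditional probability that $t+1<\tau$ and $X_{t+1}=z$. ■

Next we control returns. For $t<\tau$, let $\rho_t$ be the probability that a fresh copy of the chain, started at $X_t$, returns there before visiting $\{\dagger,X_0,\dots,X_{t-1}\}$. Then $\rho_t<1$, and $\rho_t=r_{t-1}(X_t)$ for $t\ge1$. Put $\Pi_t=\prod_{i=0}^t(1-\rho_i)$ and $\Pi_{-1}=1$.

**Proposition 4** *We have $\sum_{t<\tau}\rho_t\Pi_t\le1$ always, and $\mathbb E\sum_{t<\tau}1/\Pi_t\le T$.*

**Proof** The first claim follows by summing $\rho_t\Pi_t\le\rho_t\Pi_{t-1}=\Pi_{t-1}-\Pi_t$.

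The second is the loop-erasure decomposition [13]. Take a path $\gamma=(v_0,\dots,v_t)$ with $v_0=x$. At each $v_i$, insert a closed walk, possibly trivial, that avoids $v_0,\dots,v_{i-1}$. Splitting it at its returns to $v_i$ shows that the available closed walks have total weight $\sum_j\rho_i^j=1/(1-\rho_i)$. So the walks built from $\gamma$ have total weight $Q(\gamma)/\Pi_t$, where $Q(\gamma)$ is the weight of $\gamma$.

The resulting walk determines $\gamma$ and all the insertions. Indeed, the first insertion ends at the last visit to $v_0$, the next node (if any) is $v_1$, and so on. No walk is therefore counted twice, and the sum over all $\gamma$ is at most $T$. ■

**Proposition 5** *We have*

$$\mathbb E_x^Q[\tau]\le2+8\,\big(nT\,A(Q)\big)^{1/3}+4\,n^{1/4}T^{1/2}.$$

*If $Q$ is acyclic, the last term can be omitted.*

**Proof** At each $t<\tau$ we have $1\le2(1-\mu_t(W_t))+\mu_t(W_t)^2$. Here $1-\mu_t(W_t)$ is the conditional probability that $\tau=t+1$, so these terms have expected sum $1$. Summing over $t$ and applying Prop. 2 gives

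$$\mathbb E[\tau]\le2+2I+\sqrt8\,J,\tag{2}$$

where

$$I=\mathbb E\sum_{t<\tau}\sum_{z\in U_t}\mu_t(z)b_t(z),\qquad J=\mathbb E\sum_{1\le t<\tau}\Big(\frac{\rho_t}{h_{t-1}(X_t)}\Big)^{1/4}.$$

For $0\le b\le1$ we have $\mu b\le(\mu^2)^{1/3}(b\sqrt\mu)^{2/3}$. Moreover $\sum_z\mu_t(z)^2\le c_Q(X_t)$. Hölder's inequality and Prop. 3 give

$$I\le A(Q)^{1/3}\big(8\sqrt{nT}\big)^{2/3}=4\big(nT\,A(Q)\big)^{1/3}.$$

For $J$, factor each summand as

$$(\rho_t\Pi_t)^{1/4}\cdot(1/\Pi_t)^{1/4}\cdot\big(h_{t-1}(X_t)^{-1/2}\big)^{1/2}.$$

Hölder's inequality with exponents $4,4,2$, together with Props. 3 and 4, gives

$$J\le T^{1/4}\big(2\sqrt{nT}\big)^{1/2}=\sqrt2\,n^{1/4}T^{1/2}.$$

Substituting in Eq. 2 proves the bound. If $Q$ is acyclic, every $\rho_t$ is zero and $J=0$. ■

We can now remove the assumption on row sums.

**Theorem 6** *Every substochastic matrix $P$ on $n$ states satisfies*

$$\ell(P)\le2^8\max\big\{\sqrt n,\ \sqrt{n\,A(P)}\big\}.$$

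*If $P$ is acyclic, then $\ell(P)\le2^8\max\{1,\sqrt{n\,A(P)}\}$.*

**Proof** Write $\ell=\ell(P)\in[1,n]$ and $A=A(P)$. Start the $P$-chain at a state $x$ attaining $\ell$. Let $\zeta\ge1$ be an independent geometric variable with $\Pr[\zeta>t]=(1-1/\ell)^t$, and put $Q=(1-1/\ell)P$. Then

$$y:=\mathbb E_x^Q[\tau]=\sum_{t\ge0}(1-1/\ell)^t\Pr[\tau>t]=\mathbb E[\min\{\tau,\zeta\}],\qquad\Pr[\zeta\le\tau]=y/\ell,$$

where unmarked probabilities and expectations refer to the $P$-chain.

Forgetting $X_0,\dots,X_{t-1}$ can only delay the first repetition. The Markov property thus gives $\mathbb E[(\tau-t)^+]\le\ell\Pr[\tau>t]$. Averaging over $t=\zeta$ gives $\mathbb E[(\tau-\zeta)^+]\le\ell\Pr[\tau>\zeta]\le y$, and hence $\ell\le2y$.

Apply Prop. 5 to $Q$ with $T=\ell$. Since $A(Q)\le A$,

$$\ell\le4+16(n\ell A)^{1/3}+8n^{1/4}\ell^{1/2}.$$

If the claimed bound failed, the three terms would be at most $\ell/64$, $2^{-4/3}\ell<0.4\,\ell$ and $\ell/2$. Their sum is less than $\ell$, a contradiction. In the acyclic case the third term is absent, and the first two are bounded in the same way. ■

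**Corollary 7** *Let $1\le d\le n$ be an integer. If all entries of a substochastic matrix $P$ on $n$ states are at most $1/d$, then $\ell(P)\le\max\{2^8\sqrt n,\ 2^{16}n/d\}$. This is tight up to a constant factor for all $n$ and $d$.*

**Proof** We have $c_P(v)\le1/d$, so $A(P)\le\ell(P)/d$, and Thm. 6 gives the bound.

For tightness, the matrix with all entries $1/n$ has $\Pr[\tau>t]\ge1-t(t+1)/(2n)$, so $\ell=\Omega(\sqrt n)$. A chain that moves through $\lfloor n/d\rfloor$ successive layers of size $d$, choosing uniformly in each, has $\ell=\lfloor n/d\rfloor$. ■

We return to edge deletion. Consider two rules, each of which makes $k$ independent draws and deletes the set $S$ of edges drawn.

- *Uniform sampling* draws a uniformly random edge, if the network has any.
- *Weighted sampling* draws the live incoming edge, if any, of a uniformly random node. It thus draws $e$ with probability $w(e)/n$.

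**Theorem 8** *Let $G$ have $n$ nodes and at most $m$ edges, and let $k$ be any positive integer. Uniform sampling gives $\mathbb E[\sigma(G_S)]\le n(1+m/k)$. Weighted sampling gives*

$$\mathbb E[\sigma(G_S)]\le2^8\,n\max\{\sqrt n,\ n/\sqrt k\}.$$

*If $G$ is acyclic, $\sqrt n$ can be replaced by $1$ in the last bound.*

**Proof** By Prop. 1, $\sigma(G_S)$ is the total weight of the paths of $G$ that avoid $S$.

The paths with $t$ edges have total weight $\sum_x\Pr_x[\tau>t]\le n$. Each survives uniform sampling with probability at most $e^{-tk/m}$. Since $\sum_{t\ge0}e^{-tk/m}\le1+m/k$, the first bound follows.

For weighted sampling, let $\lambda=k/n$. A path $\gamma$ survives with probability

$$\Big(1-\frac1n\sum_{e\in\gamma}w(e)\Big)^k\le\prod_{e\in\gamma}\exp(-\lambda w(e)).$$

Let $P(v,u)=w(u,v)$ and $Q(v,u)=P(v,u)\exp(-\lambda P(v,u))$. Then $\mathbb E[\sigma(G_S)]\le n\,\ell(Q)$.

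The probability $\kappa(v)$ that the $Q$-chain moves from $v$ to $\dagger$ satisfies

$$\kappa(v)\ge\sum_u\big(P(v,u)-Q(v,u)\big)=\sum_uQ(v,u)\big(e^{\lambda P(v,u)}-1\big)\ge\lambda\,c_Q(v).$$

On the other hand, $\mathbb E_x^Q\sum_{t<\tau}\kappa(X_t)=\Pr_x[X_\tau=\dagger]\le1$. Hence $A(Q)\le1/\lambda=n/k$, and Thm. 6 gives both remaining claims. ■

### The greedy algorithm

Let $\Delta_G(e)=\sigma(G)-\sigma(G_{\{e\}})$. By Prop. 1, this is the total weight of the paths through $e$. CuttingEdge [9] repeats the following step $k$ times, or until no edge is left: delete an edge of the current network with the largest $\Delta$. To analyze it, we show that high susceptibility forces a single edge to be important.

**Proposition 9** *Let $G$ have $n$ nodes and at most $m$ edges, and put $s=\sigma(G)/n$.*

*(a) If $s\ge2$, some edge has $\Delta_G(e)\ge ns^2/(4m)$.*

*(b) If $s\ge2^9\sqrt n$, some edge has $\Delta_G(e)\ge2^{-20}s^3/n$.*

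**Proof** Counting each path once for each of its edges, and then using Jensen's inequality,

$$\sum_e\Delta_G(e)=\sum_x\sum_tt\Pr\nolimits_x[\tau>t]=\sum_x\mathbb E_x\Big[\frac{\tau(\tau-1)}2\Big]\ge\frac{ns(s-1)}2.$$

This proves (a).

For (b), let $j=\lceil2^{18}n^2/s^2\rceil$. Since $s\le n$, we have $j\le2^{19}n^2/s^2$. By Thm. 8, some set $S$ of at most $j$ edges has $\sigma(G_S)\le ns/2$. The paths meeting $S$ then have total weight at least $ns/2$, so $\sum_{e\in S}\Delta_G(e)\ge ns/2$. Some $e\in S$ therefore has $\Delta_G(e)\ge ns/(2j)\ge2^{-20}s^3/n$. ■

**Theorem 10** *On every network with $n$ nodes and at most $m$ edges, CuttingEdge with exact gains leaves susceptibility at most $2^{10}n\varphi(n,m,k)$. More generally, let $0<\alpha\le1$, and suppose that each step taken while the susceptibility is at least $2n$ achieves at least $\alpha$ times the largest gain. Then the bound is $2^{10}n\varphi/\alpha$.*

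**Proof** Let $ns_i$ be the susceptibility after $i$ steps, so that $s_i$ is nonincreasing. Since $\varphi\ge1$, we may assume $s_k\ge2$. For $i<k$, Prop. 9(a) and convexity give

$$\frac1{s_{i+1}}-\frac1{s_i}\ge\frac{s_i-s_{i+1}}{s_i^2}\ge\frac\alpha{4m}.$$

Hence $s_k\le4m/(\alpha k)$.

If $s_k\ge2^9\sqrt n$, then Prop. 9(b) also applies at every step, and

$$\frac1{s_{i+1}^2}-\frac1{s_i^2}\ge\frac{2(s_i-s_{i+1})}{s_i^3}\ge\frac\alpha{2^{19}n^2}.$$

So in all cases $s_k\le2^{10}\max\{\sqrt n,\ n/\sqrt{\alpha k}\}$. The two bounds together give the claim. ■

The second form covers Monte Carlo evaluation. The gain $\Delta_G(e)$ is the expected number of live paths through $e$, and that number lies in $[0,n^2]$. While $s\ge2$, the largest gain is at least $1/n$ by Prop. 9(a). By Hoeffding's inequality, polynomially many fresh samples per step estimate all gains to within $1/(4n)$ with high probability, which gives $\alpha=1/2$.

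## 4 Examples and Results

We now construct networks that resist *every* choice of $k$ edges. Two families are needed, one for each term of $n/\sqrt k+\sqrt n$.

**Layered networks** For an integer $1\le d\le n$, take $L=\lfloor n/d\rfloor$ layers of $d$ nodes, and leave the other nodes isolated. Join each node to every node of the next layer by an edge of weight $1/d$. This network is acyclic and has at most $nd$ edges.

**Proposition 11** *After any $k$ deletions, the layered network has susceptibility at least $\frac n{64}\min\{n/d,\ nd/k\}$.*

**Proof** Note that $Ld\ge n/2$. For $0\le t\le L/2$, the paths with $t$ edges have total weight $(L-t)d\ge n/4$.

A given edge occupies a given position in at most $d^{t-1}$ of these paths, each of weight $d^{-t}$. Deleting $k$ edges therefore removes weight at most $kt/d$. At least $n/8$ remains for each integer $t$ with $0\le t\le\min\{n/(4d),\ nd/(8k)\}$. The interval $[0,y]$ contains at least $y$ integers, so summing over $t$ proves the claim. ■

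**De Bruijn networks** For an integer $2\le d\le n$, take $V=\mathbb Z_n$. Give each node $x$ an incoming edge of weight $1/d$ from each of $dx,dx+1,\dots,dx+d-1$, omitting any loop. This is the reverse of the generalized de Bruijn digraph [7], and it has at most $nd$ edges.

**Proposition 12** *After any $k$ deletions, the de Bruijn network has susceptibility at least $\frac n{16}\min\{\sqrt n,\ nd/k\}$.*

**Proof** Let $X_0$ be uniform, and let $X_{i+1}=dX_i+a_i\bmod n$, with independent uniform $a_i\in\{0,\dots,d-1\}$. By Prop. 1, $\sigma(G_S)/n$ is the sum over $t$ of the probability that $X_0,\dots,X_t$ are distinct and no edge $(X_{i+1},X_i)$ with $i<t$ lies in $S$.

For $0\le x<n$ and $0\le a<d$, the integers $dx+a$ list $0,\dots,nd-1$ once each. So the chain is stationary, and each step uses a given edge with probability $1/(nd)$.

Fix $j\ge1$ and put $q=d^j-1\ge1$. Then $X_j-X_0\equiv qX_0+\beta \pmod n$, where $\beta$ is uniform on $\{0,\dots,q\}$ and independent of $X_0$. We count the solutions of $qx+\beta\equiv0\pmod n$.

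- For $\beta<q$, the integers $qx+\beta$ list $0,\dots,qn-1$ once each, giving $q$ solutions.
- For $\beta=q$, there are $\gcd(q,n)\le q$ solutions.

Hence $\Pr[X_j=X_0]\le2q/(n(q+1))\le2/n$.

By stationarity and a union bound, the $t$-th term of the sum is at least $1-t(t+1)/n-tk/(nd)$. This is at least $1/4$ for every integer $t$ with $0\le t\le\min\{\sqrt n/2,\ nd/(4k)\}$. Summing over these $t$ proves the claim. ■

**Heuristics** Two baselines in [9] delete $k$ uniformly random edges ('Random') or the $k$ heaviest edges ('Weights'). Weighted sampling lies between the two, yet neither shares its guarantee.

**Proposition 13** *For every even $n\ge4$ and $k=n/2-1$, there is a network on which both 'Random' and 'Weights' leave expected susceptibility at least $n^2/64$. With this budget, weighted sampling (in expectation) and CuttingEdge leave $O(n^{3/2})$ on every network.*

**Proof** Let $N=n/2$. Take a complete digraph on $p_1,\dots,p_N$, with weight $1-1/n$ on each edge $(p_i,p_{i+1})$ and weight $1/n^2$ on the others. On the remaining $N$ nodes, put an outward star whose $N-1$ edges have weight $1$.

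'Weights' deletes exactly the star. There are $N^2-1$ edges in all, so 'Random' deletes each with probability $1/(N+1)$. At least $N^2/4$ paths have the form $p_i,p_{i+1},\dots,p_{i+t}$ with $t\le N/2$. Each has weight at least $1/2$ and survives either rule with probability at least $1/2$. This gives the lower bound $N^2/16=n^2/64$. The last claim follows from Thms. 8 and 10. ■

**Results** The two families match the upper bounds of Section 3 for all parameters.

**Theorem 14** *For all integers $2\le n\le m\le n^2$ and $1\le k\le m$,*

$$2^{-8}\,n\,\varphi(n,m,k)\ \le\ F(n,m,k)\ \le\ 2^8\,n\,\varphi(n,m,k).$$

*If the maximum defining $F$ is restricted to acyclic networks, the same inequalities hold with $\varphi$ replaced by $\min\{m/k,\ n/\sqrt k\}$.*

**Proof** Both upper bounds follow from Thm. 8, since $m/k\ge1$ and $n/\sqrt k\ge1$.

For the lower bounds, put $\varphi_1=\min\{m/k,\ n/\sqrt k\}$ and $\varphi_2=\min\{m/k,\ \sqrt n\}$, so that $\varphi\le\varphi_1+\varphi_2$.

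Take the layered network with $d=\lfloor\min\{\sqrt k,\ m/n\}\rfloor$. It has at most $m$ edges, and it satisfies $n/d\ge\varphi_1$ and $nd/k\ge\varphi_1/2$. By Prop. 11, $F\ge n\varphi_1/128$, which settles the acyclic case.

If $m<2n$, then $m/k\le2n/\sqrt k$. So $\varphi\le2\varphi_1$, and we are done.

Otherwise, take the de Bruijn network with $d=\lfloor m/n\rfloor$, for which $m/2\le nd\le m$. By Prop. 12, $F\ge n\varphi_2/32$. Therefore $F\ge n\max\{\varphi_1,\varphi_2\}/128\ge n\varphi/256$. ■

## 5 Conclusion

We have determined, up to absolute constants, the largest susceptibility that can survive the best $k$ edge deletions in a linear threshold network of given size. CuttingEdge meets this bound, so no other method has an asymptotically better worst-case guarantee in terms of $n$, $m$ and $k$. Layered and de Bruijn networks are extremal up to constants, and the birthday bound of Theorem 6 is what rules out more resistant examples.

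Our constants are large and we have not optimized them, so the results describe orders of growth and do not predict values on small networks. It would be interesting to find the sharp constants in Corollary 7 and on the plateau, and the corresponding curve for restricted classes such as planar networks.

## Appendix

Khalil et al. [9] also consider deleting a node, by which they mean removing all its incident edges. This operation has a simpler worst case, with no plateau.

**Theorem 15** *For $1\le k\le n$, the maximum over $n$-node networks of the least susceptibility reachable by deleting at most $k$ nodes lies between $n^2/(16k)$ and $2n^2/k$.*

**Proof** For the upper bound we again use the probabilistic method [14]. Delete $k$ independent uniformly random nodes. A path with $t$ edges survives with probability at most $e^{-tk/n}$. As in Thm. 8, the expected susceptibility is at most $n(1+n/k)\le2n^2/k$.

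For the lower bound, if $2k>n$ it suffices to note that $\sigma\ge n$. Otherwise take the layered network with $d=2k$. For layers $i\le j$, the paths from layer $i$ to layer $j$ have total weight $d$. Those through any one node have total weight at most $1$, so at least $d/2$ survives. Summing over the pairs of layers gives

$$\sigma\ge\frac{dL(L+1)}4\ge\frac14\cdot\frac n2\cdot\frac nd=\frac{n^2}{16k}.\qquad ■$$

Finally, consider the independent cascade model, in which each edge $e$ is live independently with probability $w(e)$. By a union bound, its susceptibility is at most the path sum of Prop. 1. The upper bounds of Thm. 8 therefore hold in that model too, provided that the incoming weights of each node sum to at most $1$. We make no claim of tightness there.
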